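# Optimal Learning Rates on Random Dependency Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization is hard to quantify when all that is known about a sample is a graph recording which examples may be dependent. The standard guarantees divide the sample size by the fractional chromatic number of this graph, and it has been unclear whether that loss is real. We determine the minimax answer for almost every graph with $n$ vertices and average degree $d$. For accuracy $\varepsilon$ below $d^{-1/4}$, classes of $N$ classifiers can be learned with failure probability $\delta$ exactly when $\log(N/\delta)\lesssim \varepsilon^2n/\sqrt d$. Above $d^{-1/4}$, the condition is $\log(N/\delta)\lesssim (n/d)\log^2d$, whatever the accuracy. Both thresholds are tight up to constants outside the window $\varepsilon=d^{-1/4+o(1)}$. Both exceed the chromatic bound, and empirical risk minimization attains both. The proofs rest on a new Hoeffding inequality for dependency graphs and on a parity construction that limits learning on every graph.

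## 1 Introduction

A learning guarantee relates accuracy, confidence and class size to the available data. With $n$ independent examples, any $N$ classifiers can be learned to excess risk $\varepsilon$, with failure probability $\delta$, if and only if $\log(N/\delta)\lesssim\varepsilon^2n$. Examples collected on a network are rarely independent. A common model places them on the vertices of a *dependency graph* and assumes independence only between non-neighbors.

The basic tool for this model is the inequality of Janson (2004), which replaces $n$ by $n/\chi_f$, where $\chi_f$ is the fractional chromatic number. This is sharp for disjoint cliques of equal size. Most graphs, however, have a large chromatic number and only small cliques. On a random graph of average degree $d$, the resulting guarantee is $\log(N/\delta)\lesssim\varepsilon^2(n/d)\log d$. One gets the same guarantee by keeping an independent set and discarding every other example. Can the discarded examples be used, and what is the minimax rate?

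We answer these questions for random graphs, from large constant degree up to $d=n/2$. The table gives the largest achievable value of $\log(N/\delta)$, for any fixed $\eta>0$.

| Accuracy | From Janson's inequality | Minimax value (Theorem 2) |
|---|---|---|
| $\varepsilon\le d^{-1/4}/\log^3d$ | $\varepsilon^2(n/d)\log d$ | $\Theta(\varepsilon^2n/\sqrt d)$ |
| $d^{-1/4+\eta}\le\varepsilon\le1/8$ | $\varepsilon^2(n/d)\log d$ | $\Theta_\eta\big((n/d)\log^2d\big)$ |

At fine accuracy, dependence therefore costs a factor $\sqrt d$ in place of $d/\log d$. At coarser accuracy, confidence and class size reach a ceiling, so no single effective sample size describes the graph. We also show that every graph has such a ceiling, bounded by the logarithm of its number of independent sets.

## 2 Related Work

Earlier work comes from two directions: learning under graph dependence, and the probabilistic combinatorics of dependency graphs.

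Usunier et al. (2005) and Ralaivola et al. (2010) turn Janson's coloring argument into Rademacher and PAC-Bayes bounds. Abélès et al. (2024) extend chromatic bounds to graph mixing and point out that such bounds can be far from tight. Zhang et al. (2019) use forest complexity, which is at least the number of edges and so gives no gain on random graphs. Zhang and Amini (2022) survey the area. Stronger inequalities hold when the examples are functions of independent sources (Gavinsky et al., 2015; Wang et al., 2017), but a dependency graph does not imply such a representation. We know of no earlier matching upper and lower bounds in $(N,\varepsilon,\delta)$ for random dependency graphs.

The quantity $n/\sqrt d$ is the order of the Lovász number of a random graph (Juhász, 1982; Coja-Oghlan, 2005), and our Gaussian lower bound uses the spectral matrix behind that estimate. Shearer (1985) uses independent sets to *minimize* the probability that no event of a dependent family occurs. We need that probability to be large, a question that Peled et al. (2011) study under $k$-wise independence.

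Our concentration proof borrows three general ideas. It derives tails from a mean-zero identity, as in Stein's method (Chatterjee, 2007). It makes a stable selection through a soft maximum, as Feldman and Vondrák (2018) do. It builds an exceptional set greedily, in the spirit of Kleitman and Winston (1982).

## 3 Background

### 3.1 Dependency Graphs

Let $G$ be a graph on $V=[n]$ with independence number $\alpha(G)$. For $J\subseteq V$, let $\Gamma(J)$ consist of $J$ and all its neighbors. The *components* of a vertex set are those of the subgraph it induces.

**Definition 1 (Graph dependence).** A family $(Z_v)_{v\in V}$ is *weakly $G$-dependent* if each $Z_v$ is independent of $Z_{V\setminus\Gamma(v)}$. It is *strongly $G$-dependent* if $Z_J$ is independent of $Z_{V\setminus\Gamma(J)}$ for every $J\subseteq V$.

Janson (2004) uses the weak notion, and Zhang et al. (2019) use the strong one. On random graphs, our upper bounds assume only the weak notion and our lower bounds satisfy the strong one.

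### 3.2 Learning from a Dependent Sample

The examples $Z_v=(X_v,Y_v)$ have binary labels and a common marginal law. The risk $\mathrm{err}(f)$ is the probability that $f(X)\ne Y$ under that law. A learner knows $G$ and the class $\mathcal H$. It may randomize, and it may output a classifier outside $\mathcal H$.

**Definition 2 (Achievability).** The triple $(N,\varepsilon,\delta)$ is *achievable* if every class $\mathcal H$ of $N$ classifiers has a learner $\hat f$ such that, for every $G$-dependent sample,
$$\Pr\Big[\mathrm{err}(\hat f)-\min_{f\in\mathcal H}\mathrm{err}(f)\ge\varepsilon\Big]\le\delta .$$

### 3.3 Assumptions and Conventions

- **Parameters.** In statements about learning, $N\ge2$ and $0<\varepsilon,\delta\le1/8$.
- **Random graphs.** $G(n,p)$ has independent edges of probability $p$. We write $q=1-p$ and $d=np$, and assume $d_0\le d\le n/2$ for a large absolute constant $d_0$.
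- **Order of choices.** "With high probability" refers to the graph, as $n\to\infty$. The law of the sample is chosen afterwards and may depend on the graph.
- **Constants.** Logarithms are natural. The positive absolute constants $c,C$ may change from line to line.

## 4 Learning on Random Dependency Graphs

We first construct the ceiling. We then introduce a graph property and a potential function that give concentration up to the ceiling, and finally match the bounds. Proofs not given here are in Appendix A.

### 4.1 A Ceiling on Every Graph

Let $\mathcal A_s$ be the family of vertex sets, including $\emptyset$, whose components have at most $s$ vertices each. Thus $\mathcal A_1$ is the family of independent sets.

**Lemma 1.** For every graph $G$ and integer $s\ge1$, there is a random $\xi\in\{0,1\}^V$ with the following properties.

1. $\Pr[\xi=0]\ge1/|\mathcal A_s|$.
2. Whenever $|J|\le s$, the vector $\xi_J$ is uniform and independent of $\xi_{V\setminus\Gamma(J)}$.

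If $\xi$ records the mistakes of a classifier, then a classifier of risk $1/2$ looks perfect with probability at least $1/|\mathcal A_s|$.

**Proposition 1.**

1. On every graph, if $(N,\varepsilon,\delta)$ is achievable under weak dependence, then $N/\delta\le8|\mathcal A_1|$.
2. With high probability over $G(n,p)$, every triple achievable under strong dependence satisfies $\log(N/\delta)\le C(n/d)\log^2d$.

Both statements hold even if the class is promised to contain a classifier of risk zero.

Write $\alpha=\alpha(G)$. Then $\log|\mathcal A_1|\le\alpha\log(en/\alpha)$, while Hoeffding's inequality on a maximum independent set achieves $\log(2N/\delta)\le\varepsilon^2\alpha/2$. At fixed accuracy, Proposition 1 therefore locates the threshold for weak dependence on *every* graph, within a factor $O(\log(en/\alpha))$.

### 4.2 Balanced Graphs

Let $A$ be the adjacency matrix and put $M=A+I-p\mathbf 1\mathbf 1^\top$, so that
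$$(Mg)_v=\sum_{u\in\Gamma(v)}g_u-p\sum_{u\in V}g_u .$$
For $g\in[-1,1]^V$, let $g^J$ be $g$ with its coordinates in $\Gamma(J)$ set to zero. We say that $J$ has been *erased*. We write $J+v$ and $J-v$ for adding and removing a vertex.

**Definition 3 (Chain).** A *chain* is a sequence of pairs $(J_i,B_i)_{i\le m}$ satisfying:

1. $\emptyset\ne B_i\subseteq J_i\setminus(J_1\cup\dots\cup J_{i-1})$ and $p|B_i|\le1$ for every $i$;
2. for some integer $k\le n$, all $|J_i|\le k$ and $mk\log(3en/k)\le n$.

**Definition 4 (Balanced graph).** A graph is *$C_0$-balanced* if the following hold for every $g\in[-1,1]^V$. For every $B\subseteq V$,
$$\sum_{v\in B}|(Mg)_v|\le C_0\sqrt{|B|nd}. \tag{B1}$$
For every chain, with $B=\bigcup_iB_i$ and $W=\bigcup_iJ_i$,
$$\sum_{i}\sum_{v\in B_i}\big|(Mg^{J_i-v})_v\big|\le C_0\Big(\sqrt{|B|nd}+p|B||W|\Big). \tag{B2}$$

**Lemma 2.** There is an absolute constant $C_0\ge1$ such that $G(n,p)$ is $C_0$-balanced with high probability.

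From now on, *balanced* refers to this $C_0$. Suppose $g\in[-1,1]^V$ is centered and weakly $G$-dependent, and let $S=\sum_vg_v$. Non-neighbors are uncorrelated, so $\mathbb E[g^\top Mg]=q\,\mathbb ES^2$. Hence (B1) gives
$$\mathbb ES^2\le2C_0n\sqrt d. \tag{1}$$

**Counterexample.** It is tempting to infer from (1) a sub-Gaussian tail with variance $O(n\sqrt d)$. Lemma 1 refutes this: on a random graph, $|S|=n/2$ can occur with probability $\exp(-C(n/d)\log^2d)$. The construction hides large corrections inside a few neighborhoods. A proof of concentration must control such neighborhoods, which is the purpose of the next lemma.

**Lemma 3.** Let $G$ be balanced. Let $1\le K<n$ be an integer, let $R\ge1$ and $\zeta>0$, and put $L=8C_0^2R\zeta n+2K$. Assume
$$\zeta pK\le\tfrac12,\qquad L\log(3en/K)\le n,\qquad 2C_0pL\zeta\le\sqrt d. \tag{2}$$
Then every $g\in[-1,1]^V$ has a set $F\subseteq V$, with $|F|\le L$, such that for all $|J|\le K+1$,
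$$\#\big\{v\in J\setminus F:\ |(Mg^{J-v})_v|>\sqrt d/\zeta\big\}\le\zeta K/R .$$

The point is that one exceptional set $F$ serves all sets $J$ at once.

### 4.3 The Erasure Potential

Fix $\varepsilon>0$. Choose an integer $1\le K<n$ and reals $R>e$, $T>0$, $h\ge1$, $\gamma\in(0,1]$. Put
$$x=\frac K{nR},\qquad z=\frac{TR\sqrt d}{\varepsilon n},\qquad\zeta=\frac zh .$$
The parameters are *admissible* if (2) holds and
$$q^{K+1}\ge1/R,\qquad 4+4K/R\le T\le K\log(R/e). \tag{3}$$

**Definition 5 (Erasure potential).** For $g\in[-1,1]^V$ and $J\subseteq V$, let
$$m_J=\frac{\sum_ug^J_u}{nq^{|J|}},\qquad H(J)=T\min\{m_J/\varepsilon,\,1\},\qquad w(J)=x^{|J|}e^{H(J)}.$$
The *states* are the sets with $|J|\le K$, together with an extra state $*$ for which $w(*)=1$ and $H(*)=0$. The *erasure potential* $\Phi$ is the total weight of the states. We write $\pi(\cdot)$ for expectation under the distribution $w/\Phi$.

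Thus $\log\Phi$ is a soft maximum of the sample means obtainable by erasing a few neighborhoods, with a charge for each erasure. Let
$$u_v(J)=q^{-|J|}\mathbb 1\{v\notin\Gamma(J)\},\qquad u_v(*)=1,$$
so that $\sum_vg_vu_v(J)=nm_J$. Define
$$\Phi_v=1+\sum_{J\not\ni v}x^{|J|}e^{H(J+v)},\qquad
a_v=\Phi_v^{\gamma-1}\Big(1+\sum_{J\not\ni v}u_v(J)\,x^{|J|}e^{H(J+v)}\Big),$$
where both sums are over $|J|\le K$.

The coefficient $a_v$ uses only coordinates outside $\Gamma(v)$. For centered, weakly $G$-dependent $g$, it follows that
$$\mathbb E\sum_vg_va_v=0. \tag{4}$$
The next lemma shows that $a_v$ is, on average over $v$, close to the coefficient $\Phi^\gamma\pi(u_v)$ computed from all of $g$.

**Lemma 4.** There is an absolute constant $C_1$ such that, for balanced $G$, admissible parameters and every $g\in[-1,1]^V$,
$$\sum_v\big|\Phi^{-\gamma}a_v-\pi(u_v)\big|\le\mathcal E:=C_1R^2x^{-\gamma}n\Big[z\Big(\gamma+(pK)^{1/4}+\frac1h\Big)+e^hz^2+\frac Kn\Big].$$

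### 4.4 Concentration

When $\Phi$ is large, Lemma 4 makes the sum in (4) large and positive. This can happen only rarely.

**Lemma 5.** In the setting of Lemma 4, assume $\mathcal E\le\varepsilon n/4$ and $\varepsilon^2n\ge2C_0\sqrt d$. Then every centered, weakly $G$-dependent $g\in[-1,1]^V$ satisfies
$$\Pr[S\ge\varepsilon n]\le2e^{-\gamma T/2}.$$

Two choices of parameters give the Hoeffding inequality.

**Theorem 1.** Let $G$ be balanced, let $(U_v)$ be weakly $G$-dependent with values in $[0,1]$, and put $S=\sum_v(U_v-\mathbb EU_v)$.

1. If $0<\varepsilon\le d^{-1/4}/\log^3d$, then
$$\Pr[S\ge\varepsilon n]\le2\exp\big(-c\,\varepsilon^2n/\sqrt d\big).$$
2. For every $\eta\in(0,1/8]$ there is $d_0(\eta)$ such that, if $d\ge d_0(\eta)$ and $\varepsilon\ge d^{-1/4+\eta}$, then
$$\Pr[S\ge\varepsilon n]\le2\exp\big(-c\,\eta^3(n/d)\log^2d\big).$$

### 4.5 Optimality

Proposition 1 matches the second regime. A Gaussian construction matches the first.

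**Proposition 2.** With high probability over $G(n,p)$, every triple achievable under strong dependence satisfies $\log(N/\delta)\le C\varepsilon^2n/\sqrt d$.

Together, these results give the characterization.

**Theorem 2.** With high probability over $G(n,p)$, the following hold for all $(N,\varepsilon,\delta)$, under either notion of dependence.

1. Let $\varepsilon\le d^{-1/4}/\log^3d$. Empirical risk minimization achieves $(N,\varepsilon,\delta)$ if $\log(N/\delta)\le c\varepsilon^2n/\sqrt d$. The triple is not achievable if $\log(N/\delta)>C\varepsilon^2n/\sqrt d$.
2. Let $\eta\in(0,1/8]$, let $d$ be sufficiently large in terms of $\eta$, and let $\varepsilon\ge d^{-1/4+\eta}$. Empirical risk minimization achieves $(N,\varepsilon,\delta)$ if $\log(N/\delta)\le c\eta^3(n/d)\log^2d$. The triple is not achievable if $\log(N/\delta)>C(n/d)\log^2d$.

*Proof.* The negative statements are Propositions 2 and 1. For the positive ones, $G$ is balanced by Lemma 2. If an empirical risk minimizer has excess risk at least $\varepsilon$, then some classifier's empirical and true risks differ by at least $\varepsilon/2$. Apply Theorem 1 to each classifier's losses and their complements, using $\eta/2$ in the second case. A union bound gives the prefactor $4N$. Since $N/\delta\ge16$, the factor $4$ is absorbed into $c$. ∎

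## 5 Conclusion

On a typical dependency graph, the chromatic number does not give the minimax rate. The sample behaves like $n/\sqrt d$ independent examples at fine accuracy, but it cannot support a value of $\log(N/\delta)$ beyond order $(n/d)\log^2d$.

Three questions remain. Inside the window $\varepsilon=d^{-1/4+o(1)}$, monotonicity in $\varepsilon$ determines the threshold only up to powers of $\log d$. For arbitrary graphs, our bounds nearly match only at fixed accuracy and under weak dependence. Finally, our upper bounds cover finite classes, and we have not extended them to all classes of bounded VC dimension.

## References

- B. Abélès, E. Clerico and G. Neu. Online-to-PAC generalization bounds under graph-mixing dependencies. arXiv:2410.08977, 2024.
- S. Chatterjee. Stein's method for concentration inequalities. *Probability Theory and Related Fields*, 2007.
- A. Coja-Oghlan. The Lovász number of random graphs. *Combinatorics, Probability and Computing*, 2005.
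- V. Feldman and J. Vondrák. Generalization bounds for uniformly stable algorithms. *NeurIPS*, 2018.
- D. Gavinsky, S. Lovett, M. Saks and S. Srinivasan. A tail bound for read-$k$ families of functions. *Random Structures & Algorithms*, 2015.
- S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*, 2004.
- F. Juhász. The asymptotic behaviour of Lovász' $\vartheta$ function for random graphs. *Combinatorica*, 1982.
- D. Kleitman and K. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 1982.
- C. M. Le, E. Levina and R. Vershynin. Concentration and regularization of random graphs. *Random Structures & Algorithms*, 2017.
- R. Peled, A. Yadin and A. Yehudayoff. The maximal probability that $k$-wise independent bits are all 1. *Random Structures & Algorithms*, 2011.
- L. Ralaivola, M. Szafranski and G. Stempfel. Chromatic PAC-Bayes bounds for non-IID data. *Journal of Machine Learning Research*, 2010.
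- J. B. Shearer. On a problem of Spencer. *Combinatorica*, 1985.
- N. Usunier, M.-R. Amini and P. Gallinari. Generalization error bounds for classifiers trained with interdependent data. *NeurIPS*, 2005.
- Y. Wang, Z.-C. Guo and J. Ramon. Learning from networked examples. *ALT*, 2017.
- R.-R. Zhang and M.-R. Amini. Generalization bounds for learning under graph-dependence: a survey. arXiv:2203.13534, 2022.
- R.-R. Zhang, X. Liu, Y. Wang and L. Wang. McDiarmid-type inequalities for graph-dependent variables and stability bounds. *NeurIPS*, 2019.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Choose $B$ uniformly from $\mathcal A_s$. Set $\xi=0$ outside $\Gamma(B)$. On $\Gamma(B)$, draw $\xi$ uniformly, conditioned on having odd parity on every component of $B$. The choice $B=\emptyset$ gives property 1.

For $D\subseteq V$, let $\chi_D=(-1)^{\sum_{v\in D}\xi_v}$. Given $B$, the density of $\xi_{\Gamma(B)}$ relative to the uniform law is $\prod_Q(1-\chi_Q)$, where $Q$ ranges over the components of $B$. Hence $\mathbb E[\chi_D\mid B]=(-1)^j$ if $D\cap\Gamma(B)$ is a union of $j\ge0$ components of $B$, and it is zero otherwise. In the first case, call $B$ *contributing*.

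Suppose $D$ has a component $Q_0$ with at most $s$ vertices. We pair the contributing sets as follows.

- If $Q_0$ misses $\Gamma(B)$, then $B\cup Q_0\in\mathcal A_s$. Since $D\cap\Gamma(Q_0)=Q_0$, this set contributes with the opposite sign.
- If $Q_0$ meets $\Gamma(B)$, then $Q_0\subseteq B$, because $Q_0$ is connected and $D\cap\Gamma(B)\subseteq B$. The component of $B$ containing $Q_0$ lies in $D$, so it equals $Q_0$. Removing it gives a contributing set of the first kind.

These operations are mutually inverse, so $\mathbb E\chi_D=0$.

Now let $|J|\le s$. Every $D\subseteq J\cup(V\setminus\Gamma(J))$ that meets $J$ has a component inside $J$, and so $\mathbb E\chi_D=0$. By Fourier inversion, this is property 2. ∎

### A.2 Proof of Proposition 1

**Reduction to identification.** Let $\mathcal H$ consist of the $N$ coordinate functions on $\{0,1\}^N$. Take independent $G$-dependent binary fields $\xi^1,\dots,\xi^N$. The bits of one field $\xi^{j^*}$ have mean $\frac12-a$, where $2\varepsilon\le a\le\frac12$. All other bits have mean $\frac12$. Draw independent fair labels $Y_v$, and put $X_v^j=Y_v\oplus\xi_v^j$.

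This sample is $G$-dependent in the same sense as the fields. Under its marginal law, $X$ is uniform and $Y$ is $X^{j^*}$ with independent noise. The excess risk of any classifier $f$ is therefore $2a\Pr[f(X)\ne X^{j^*}]$. Excess risk below $\varepsilon$ forces this probability below $1/4$. Distinct coordinates disagree with probability $1/2$, so such an $f$ determines $j^*$.

Achievability thus gives a randomized rule that recovers $j^*$ from the fields with error at most $\delta$, for each $j^*$.

**Part 1.** Let $\xi^{j^*}=0$, and draw the other fields from Lemma 1. For uniform $j^*$, the posterior is uniform on the indices of the zero fields. Therefore
$$\delta\ge\tfrac12\Big(1-\big(1-|\mathcal A_s|^{-1}\big)^{N-1}\Big)\ge\tfrac14\min\Big\{1,\frac N{2|\mathcal A_s|}\Big\}.$$
Since $\delta\le1/8$, we get $N/\delta\le8|\mathcal A_s|$. For $s=1$, the fields are weakly $G$-dependent.

**Part 2.** Take $s=\lceil4(n/d)\log d\rceil$. The probability that some two disjoint $s$-sets have no edge between them is at most
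$$(en/s)^{2s}e^{-ps^2}\le d^{-2s}=o(1).$$
Assume there is no such pair. Of any two disjoint non-adjacent sets, one then has fewer than $s$ vertices. So the field of Lemma 1 is strongly $G$-dependent.

Also, every $B\in\mathcal A_s$ has $|B|<3s$. Otherwise some union of its components would have size in $[s,2s)$, and would be non-adjacent to more than $s$ remaining vertices. Thus $|\mathcal A_s|\le(en/3s)^{3s}\le d^{3s}$, and the bound $N/\delta\le8|\mathcal A_s|$ completes the proof. ∎

### A.3 Proof of Lemma 2

We use the inequality $\mathbb Ee^{Y}\le\exp(\mathbb EY^2)$, valid for centered $Y$ with $|Y|\le1$.

**Sets with $|B|\le n/d$.** The number of edges meeting a fixed $j$-set is dominated by $\mathrm{Bin}(jn,p)$. It exceeds $2jd+3j\log(en/j)$ with probability at most $(en/j)^{-3j}$. Since $\sum_{j=1}^n(en/j)^{-2j}=o(1)$, with high probability every nonempty $B$ satisfies
$$\sum_{v\in B}\big(|\Gamma(v)|+d\big)\le C|B|\big(d+\log(en/|B|)\big).$$
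For $|B|\le n/d$, the right side is at most $C\sqrt{|B|nd}$. Each summand in (B1) or (B2) is at most $|\Gamma(v)|+d$, so both properties hold for these sets.

**Property (B1) for $|B|>n/d$.** By convexity, it suffices to bound $\sigma^\top Mg$ for $g\in\{\pm1\}^V$ and $\sigma\in\{0,\pm1\}^V$ with support $B$. The diagonal contributes at most $|B|$. The remainder is
$$\sum_{u<v}(\sigma_ug_v+\sigma_vg_u)(A_{uv}-p),$$
which has at most $|B|n$ nonzero coefficients, each of magnitude at most $2$. For $0\le\theta\le1/2$, its moment generating function is at most $\exp(4\theta^2d|B|)$.

Take $\theta=\frac12\sqrt{n/(d|B|)}$. The remainder then exceeds $6\sqrt{|B|nd}$ with probability at most $e^{-2n}$. A union bound over the $6^n$ pairs $(\sigma,g)$ proves (B1).

**Property (B2) for $|B|>n/d$.** Fix a chain and signs $(\sigma_v)_{v\in B}$. Put
$$Y_{u,i}=\sum_{v\in B_i}\sigma_v\,\mathbb 1\{u\notin\Gamma(J_i-v)\}\big(\mathbb 1\{u\in\Gamma(v)\}-p\big),\qquad Y_u=\sum_iY_{u,i}.$$
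For every $g$, the left side of (B2) is at most $\max_\sigma\sum_u|Y_u|$.

For the vertices of $W$, property (B1) gives
$$\sum_{u\in W}|Y_u|\le\sum_{v\in B}\big(|\Gamma(v)\cap W|+p|W|\big)\le2p|B||W|+C\sqrt{|B|nd}.$$

For $u\notin W$, the variable $Y_u$ depends only on the edges from $u$ to $W$, so these variables are independent. Fix such a $u$ and condition on its edges to $(J_1\cup\dots\cup J_i)\setminus B_i$. This determines $Y_{u,1},\dots,Y_{u,i-1}$, because $B_i$ misses the earlier sets. Each summand of $Y_{u,i}$ has conditional mean zero. There are three cases:

- if $u$ has no neighbor in $B_i$, then $|Y_{u,i}|\le p|B_i|\le1$;
- if it has exactly one, then $|Y_{u,i}|\le1$;
- if it has more than one, then $Y_{u,i}=0$.

The conditional second moment is thus at most $2p|B_i|$. Iterating over $i$ gives $\mathbb Ee^{\theta Y_u}\le\exp(2\theta^2p|B|)$ for $|\theta|\le1$. Hence, for $0\le\theta\le1$,
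$$\mathbb E\exp\Big(\theta\sum_{u\notin W}|Y_u|\Big)\le2^n\exp(2\theta^2d|B|).$$
With $\theta=\sqrt{n/(d|B|)}$, the sum exceeds $5\sqrt{|B|nd}$ with probability at most $2^ne^{-3n}$.

For given $m$ and $k$, there are at most $(3en/k)^{mk}\le e^n$ signed chains. The total failure probability is at most $n^2(2/e^2)^n=o(1)$. ∎

### A.4 Proof of Lemma 3

Put $b=\lfloor\zeta K/R\rfloor+1$ and $m=\lfloor4C_0^2\zeta^2n/b\rfloor+1$. Then $pb\le1$ and $m(K+1)\le L$.

Start with $F=\emptyset$. While some $J$ violates the conclusion, record $J$ and $b$ of its offending vertices outside $F$, and add all of $J$ to $F$.

Suppose this lasts $m$ steps. By (2), the recorded pairs form a chain with $k=K+1$, $|B|=mb$ and $|W|\le L$. Property (B2) and the last condition of (2) give
$$\frac{mb\sqrt d}{\zeta}\le C_0\sqrt{mb\,nd}+C_0\,p\,mb\,L\le C_0\sqrt{mb\,nd}+\frac{mb\sqrt d}{2\zeta}.$$
Hence $mb\le4C_0^2\zeta^2n$, contrary to the choice of $m$. The procedure therefore stops earlier, with $|F|\le L$. ∎

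### A.5 Proof of Lemma 4

Fix $g$, and take $F$ from Lemma 3.

**Step 1: a bound for every vertex.** By (3), the sets of size $K+1$ have total weight at most
$$\binom n{K+1}x^{K+1}e^T\le(e/R)^{K+1}e^T\le1.$$
Since $w(*)=1$, it follows that
$$\sum_{|J|\le K+1}w(J)\le\Phi. \tag{5}$$
Thus $\Phi_v\le1+\Phi/x\le2\Phi/x$. On every state, $0\le u_v\le R$, and so $0\le a_v\le R\Phi_v^\gamma$. This gives
$$|\Phi^{-\gamma}a_v-\pi(u_v)|\le3Rx^{-\gamma}. \tag{6}$$

**Step 2: the effect of one erasure.** For $v\notin J$, we have $\sum_ug_u^{J+v}=q\sum_ug_u^J-(Mg^J)_v$. Therefore
$$m_{J+v}-m_J=-\frac{(Mg^J)_v}{nq^{|J|+1}} .$$
Put $y_v(J)=z|(Mg^J)_v|/\sqrt d$ and $y_v(*)=0$. For $|J|\le K$, condition (3) gives $|H(J+v)-H(J)|\le y_v(J)$. By (B1), on every state,
$$\sum_{v\in B}y_v\le C_0z\sqrt{|B|n}\qquad\text{for all }B\subseteq V. \tag{7}$$

Define
$$\rho_v(J)=\mathbb 1\{v\notin J\}\,e^{H(J+v)-H(J)}-1,$$
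$$\kappa_v(J)=\mathbb 1\{v\in J\}+e^h\,\mathbb 1\{y_v(J)>1\}+\mathbb 1\{v\notin J,\ y_v(J)>h\}\,\frac{w(J+v)}{x\,w(J)},$$
and let both vanish at $*$. Considering the cases $v\in J$, $y_v\le1$, $1<y_v\le h$ and $y_v>h$ shows that
$$|\rho_v|\le2y_v+\kappa_v. \tag{8}$$

**Step 3: large effects are rare.** Put $\Theta=K+e^hz^2n+R\zeta n$, so that $|F|\le C\Theta$. We bound the three parts of $\sum_{v\notin F}\pi(\kappa_v)$.

The first part is at most $K$. By (7), on any state at most $C_0^2z^2n$ vertices have $y_v>1$, so the second is at most $C_0^2e^hz^2n$. Substituting $J'=J+v$, the third equals
$$\frac1{x\Phi}\sum_{|J'|\le K+1}w(J')\,\#\big\{v\in J'\setminus F:\ |(Mg^{J'-v})_v|>\sqrt d/\zeta\big\}.$$
By Lemma 3 and (5), this is at most $\zeta K/(Rx)=\zeta n$. Hence
$$\sum_{v\notin F}\pi(\kappa_v)\le C\Theta. \tag{9}$$

Call $v$ *ordinary* if $v\notin F$, $\pi(\kappa_v)\le1/4$ and $\pi(y_v)\le1/8$. Averaging (7) under $\pi$ shows that at most $64C_0^2z^2n$ vertices fail the last condition. With (9), at most $C\Theta$ vertices are not ordinary. By (6), they contribute at most $CRx^{-\gamma}\Theta$ to the sum in the lemma.

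**Step 4: ordinary vertices.** Let $r=\Phi_v/\Phi=1+\pi(\rho_v)$. By (8), $\pi(|\rho_v|)\le1/2$. So $r\ge1/2$ and $|r^\gamma-1|\le2\gamma\,\pi(|\rho_v|)$.

We have $\Phi^{-\gamma}a_v=r^\gamma\tilde u$, where $\tilde u=\pi\big(u_v(1+\rho_v)\big)/r\in[0,R]$. Moreover,
$$\tilde u-\pi(u_v)=\frac{\pi\big((u_v-1)\rho_v\big)-\pi(u_v-1)\,\pi(\rho_v)}r .$$
Consequently,
$$|\Phi^{-\gamma}a_v-\pi(u_v)|\le2\gamma R\,\pi(|\rho_v|)+2\pi\big(|u_v-1||\rho_v|\big)+2\pi(|u_v-1|)\,\pi(|\rho_v|). \tag{10}$$

Insert (8) into (10) and sum over ordinary vertices. The terms containing $\kappa_v$ total at most $CR\Theta$, by (9). The first term containing $y_v$ totals at most $C\gamma Rzn$, by (7).

For the other two terms, let $|J'|\le K$. Since $q^{-K}-1\le R\min\{1,pK\}$,
$$|u_v(J')-1|\le\mathbb 1\{v\in\Gamma(J')\}+R(pK)^{1/4}.$$
Property (B1), applied to $\mathbf 1$, gives
$$|\Gamma(J')|\le\min\big\{n,\ Kd+C_0\sqrt{Knd}\big\}\le Cn\sqrt{pK}.$$
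By (7), any two states $\omega,\omega'$ therefore satisfy
$$\sum_v|u_v(\omega')-1|\,y_v(\omega)\le CRzn(pK)^{1/4}.$$
This bounds both remaining terms.

Altogether, the sum in the lemma is at most $CRx^{-\gamma}\Theta+CRzn\big(\gamma+(pK)^{1/4}\big)$. Since $\zeta=z/h$, this is at most $\mathcal E$ for a suitable $C_1$. ∎

### A.6 Proof of Lemma 5

By (3),
$$\Phi\,\pi(e^{-H})\le1+(1+x)^n\le e^{1+K/R}\le e^{T/4}.$$
Jensen's inequality gives $\pi(H)\ge\log\Phi-T/4$.

For each set $J$, we have $\sum_vg_vu_v(J)=nm_J\ge(\varepsilon n/T)H(J)$. The state $*$ has probability $1/\Phi$, and $\sum_vg_vu_v(*)=S$. Hence
$$\sum_vg_v\,\pi(u_v)\ge\frac{\varepsilon n}T\Big(\log\Phi-\frac T4\Big)-\frac{|S|}\Phi .$$
Using Lemma 4, $\mathcal E\le\varepsilon n/4$ and $\Phi\ge1$, we obtain the pointwise inequality
$$\sum_vg_va_v\ge\frac{\varepsilon n}T\,\Phi^\gamma\Big(\log\Phi-\frac T2\Big)-|S| .$$

The left side has mean zero by (4), and $\mathbb E|S|\le\varepsilon n$ by (1). With $t=\gamma(\log\Phi-T/2)$, taking expectations gives
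$$\mathbb E[te^t]\le\gamma Te^{-\gamma T/2}\le1 .$$
Since $e^t\le1+te^t$ for all real $t$, we get $\mathbb Ee^t\le2$.

If $S\ge\varepsilon n$, then $\Phi\ge w(\emptyset)=e^T$, and so $t\ge\gamma T/2$. Markov's inequality completes the proof. ∎

### A.7 Proof of Theorem 1

We apply Lemma 5 to $g_v=U_v-\mathbb EU_v$.

**Part 1.** We may assume $\varepsilon^2n\ge2C_0\sqrt d$, since otherwise the bound exceeds $1$ for small $c$. Let $\ell=\log(1/\varepsilon)$, and take
$$R=100,\qquad T=c_1\ell\varepsilon^2n/\sqrt d,\qquad K=\lceil T\rceil,\qquad\gamma=1/\ell,\qquad h=\ell/2 .$$
Here $c_1$ is a small absolute constant, and $d_0$ is chosen after $c_1$. Then $z=100c_1\ell\varepsilon$ and $\zeta=200c_1\varepsilon$.

The function $\varepsilon^2\log^5(1/\varepsilon)$ is increasing for small $\varepsilon$. The hypothesis on $\varepsilon$ thus gives $\ell^5\varepsilon^2\sqrt d\le1$, as well as $\ell\ge\frac14\log d$. For large $d$, it follows that
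$$T\ge8,\qquad K\le2T\le c_1\varepsilon n,\qquad pK\le\ell^{-4},\qquad x\ge\varepsilon^4 .$$
These imply (3), because $q^{K+1}\ge1-2pK$.

For small $c_1$, we have $L\le\varepsilon n$. The conditions in (2) then follow from
$$\zeta pK\le\ell^{-4},\qquad L\log(3en/K)\le4\ell\varepsilon n,\qquad2C_0pL\zeta\le400C_0c_1\varepsilon^2d .$$

Finally, $x^{-\gamma}\le e^4$ and $e^h=\varepsilon^{-1/2}$, so
$$\mathcal E\le Cn\big(c_1\varepsilon+c_1^2\ell^2\varepsilon^{3/2}\big)\le Cc_1\varepsilon n .$$
This is at most $\varepsilon n/4$ for small $c_1$. Lemma 5 gives the claim, with $\gamma T/2=c_1\varepsilon^2n/(2\sqrt d)$.

**Part 2.** By monotonicity, take $\varepsilon=d^{-1/4+\eta}$. All estimates below hold for $d\ge d_0(\eta)$. In particular, $\varepsilon^2n\ge2C_0\sqrt d$. Take
$$R=d^{\eta/10},\qquad K=\Big\lfloor\frac{\log R}{\log(1/q)}\Big\rfloor-1,\qquad T=\tfrac12K\log R,\qquad\gamma=\frac\eta{20},\qquad h=1 .$$
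Since $p\le\log(1/q)\le2p$, we have $\frac14\log R\le pK\le\log R$, and (3) holds. Also $x\ge d^{-2}$, so $x^{-\gamma}\le R$. Next,
$$\zeta=z=\frac{pK\cdot R\log R}{2\varepsilon\sqrt d}\le d^{-1/4}R^{-8},\qquad L\le nd^{-1/4}.$$

The conditions in (2) follow from
$$\zeta pK\le d^{-1/4},\qquad L\log(3en/K)\le nd^{-1/4}\log(3ed),\qquad2C_0pL\zeta\le2C_0R^{-8}\sqrt d .$$

Finally,
$$\mathcal E\le C_1R^3n\Big[z(2+\log R)+ez^2+\frac{\log R}d\Big]\le nd^{-1/4}\le\frac{\varepsilon n}4 .$$
Lemma 5 applies, and
$$\frac{\gamma T}2\ge\frac{\eta^3}{32000}\cdot\frac nd\log^2d .\qquad∎$$

### A.8 Proof of Proposition 2

We use the following case of Theorem 1.1 of Le et al. (2017). With probability at least $1-1/n$, the graph $G(n,p)$ has this property: if one deletes the edges at any set of at most $10n/d$ vertices, and the remaining graph has adjacency matrix $A'$ and maximum degree $d'$, then
$$\|A'-\mathbb EA\|\le C\big(\sqrt d+\sqrt{d'}\big).$$

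By Lemma 2 and (B1) applied to $\mathbf 1$, at most $n/d$ vertices have $|\Gamma(v)|>(1+C_0)d$. Delete their edges. Then $\|A'-p\mathbf 1\mathbf 1^\top\|\le\Lambda$, where $\Lambda=C\sqrt d$. Put
$$\Sigma=I+\frac{A'}{2\Lambda}\succeq\frac I2+\frac p{2\Lambda}\mathbf 1\mathbf 1^\top .$$
This matrix is positive definite, has unit diagonal, and vanishes on non-edges. Every Gaussian field with covariance $\Sigma$ is therefore strongly $G$-dependent. Moreover,
$$\mathbf 1^\top\Sigma^{-1}\mathbf 1\le2\Lambda/p\le Cn/\sqrt d .$$

Choose $\mu$ so that a standard normal variable exceeds $\mu$ with probability $\frac12-2\varepsilon$. Since $\varepsilon\le1/8$, we have $\mu\le6\varepsilon$. In the reduction of Appendix A.2, let the fields indicate the positive coordinates of independent Gaussian vectors with covariance $\Sigma$. The vector indexed by $j^*$ has mean $-\mu\mathbf 1$, and the others have mean zero.

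Let $P_j$ be the joint law of the Gaussian vectors when $j^*=j$. For $j\ne1$,
$$\mathrm{KL}(P_j\|P_1)=\mu^2\,\mathbf 1^\top\Sigma^{-1}\mathbf 1\le C\varepsilon^2n/\sqrt d .$$

Let $\hat\jmath$ be the identification rule given by achievability. Some $j\ne1$ has $P_1(\hat\jmath=j)\le\delta/(N-1)$, whereas $P_j(\hat\jmath=j)\ge1-\delta$. By data processing and $\delta\le1/8$,
$$\mathrm{KL}(P_j\|P_1)\ge(1-\delta)\log\frac{N-1}\delta-\log2\ge\frac25\log\frac N\delta .$$
Combining the last two displays proves the proposition. ∎
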